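# A Quadratic Complexity Constraint for Generalized Moment Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Byrnes and Lindquist solve the generalized moment problem by a density $\Psi/Q$, where $\Psi$ is a prior and $Q$ lies in the span of the moment functions. Such a solution can fail to exist on unbounded intervals and in three or more dimensions, where the known rational substitutes have a degree growing with the dimension. We prove that every positive sequence has a solution $\Psi/(\delta+R^2)$, with $\delta>0$ and $R$ in the same span. This holds on any $\sigma$-finite measure space, provided that the moment functions include the constant and are integrable against $\Psi$. The solution is obtained by minimizing an explicit functional. The functional need not be convex, but all its critical points give solutions, and its minimizer is unique for almost all data. In covariance extension, a denominator of twice the order of the data therefore suffices in every dimension. This is optimal if band-limited priors are allowed and the denominator is to be nonnegative on the whole torus. We also match the mass and $n$ arbitrary integrable moments on a subset of $\mathbb R^d$ with an algebraic denominator of degree $O_d(n^{1/d})$. On the line, the worst-case degree is exactly $2n$.

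**Key words.** Moment problems, complexity constraint, multidimensional covariance extension, halfspace depth, Kullback-Leibler distance.

## 1 Introduction

The rational covariance extension problem asks for a spectral density of bounded degree with prescribed covariance lags. Georgiou [9] proved that the numerator may be chosen freely. Uniqueness of the denominator was established in [7], and a convex program for it was found in [3]. In [4], Byrnes and Lindquist carried this theory over to generalized moment problems. Their main theorem asserts that, for $C^2$ moment functions on an interval and a positive prior $\Psi$, every positive sequence is matched by exactly one density $\Psi/Q$ with $Q$ in the span of the moment functions.

Later work has marked out the range of this assertion. It holds for Lipschitz functions on a compact interval and priors bounded away from zero [5, 6]. Karlsson, Lindquist and Ringh [13] extended it to compact sets in $\mathbb R^d$ under a divergence condition on $\int dx/Q$. On tori this condition fails for $d\ge3$, and a singular measure must then in general be added to the rational density [13, 14, 16]. One can avoid the singular part by giving up rationality [10], or by raising the denominator to a power that grows linearly with $d$ [20, 21]. For instance, [21, Theorem 5.2] gives solutions $(P/Q)^k$ for $k\ge d/2+1$. On the real line, the assertion of [4] fails for the Hamburger problem with every prior (Example 3.1).

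This raises the question whether some fixed degree suffices for all domains, all moment functions, all priors and all positive sequences. In this paper we show that degree two does. If the moment functions include the constant and are integrable against $\Psi$, every positive sequence has a solution $\Psi/(\delta+R^2)$. No continuity, compactness, divergence condition or bound on the dimension is needed. The price is that our functional need not be convex, and we prove uniqueness of its minimizer only for almost all data. Some loss is unavoidable, since in general no choice of a positive quadratic denominator is continuous on the whole cone of positive sequences.

We then show that the infimum of the Kullback-Leibler distance is approached by solutions of degree three. We also construct algebraic denominators of optimal order for arbitrary integrable moment functions on $\mathbb R^d$, and we prove lower bounds on the degrees.

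Two classical ideas lie behind the proofs. Our functional is a smoothed halfspace depth. Its stationarity condition is a version of Dupin's observation that a hyperplane cutting off the least mass, among those through a given point, has that point as the centroid of its section; see [15]. Smoothed depths have been used for computation in [17]. The result on algebraic denominators is in the spirit of [11, 19]. It replaces atoms by concentrated densities, as is done for mixtures in [8], and applies Brouwer's theorem in the manner of [1].

## 2 The rational covariance extension problem in several variables

Let $\Lambda\subset\mathbb Z^d$ be a finite symmetric set containing $0$, and give the torus $\mathbb T^d$ its normalized measure. Covariance lags indexed by $\Lambda$ define a linear functional $Q\mapsto\langle c,q\rangle$ on the real trigonometric polynomials $Q$ with frequencies in $\Lambda$, where $q$ is the coefficient vector. The data are *positive* if $\langle c,q\rangle>0$ for all nonzero $Q\ge0$. We seek a rational density $\Phi$ with $\int Q\Phi\,d\theta=\langle c,q\rangle$ for all $Q$.

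We recall the obstruction from [13, 14]. Let $d\ge3$ and let $\Lambda$ contain the coordinate vectors. Then $Q_*=\sum_i(1-\cos\theta_i)$ has an integrable reciprocal, and $\langle c,q\rangle=\int Q/Q_*\,d\theta+Q(0)$ defines positive data. If $1/Q$ were a solution, with the frequencies of $Q$ in $\Lambda$, then

$$0\le Q(0)=\int(Q-Q_*)\Big(\frac1Q-\frac1{Q_*}\Big)d\theta=-\int\frac{(Q-Q_*)^2}{QQ_*}\,d\theta .$$

This forces $Q=Q_*$, which gives the wrong total mass.

The following is a special case of Theorem 3.2 below.

**Corollary 2.1.** *For every $d$, every $\Lambda$ and all positive data, there are $\delta>0$ and a real trigonometric polynomial $R$ with frequencies in $\Lambda$ such that $1/(\delta+R^2)$ matches the data.*

Thus, for lags of order $l$ in each variable, a strictly positive denominator of degree $2l$ in each variable suffices, whatever the dimension.

## 3 The generalized moment problem with quadratic complexity constraint

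Let $(X,dx)$ be a $\sigma$-finite measure space. Let $\alpha_0=1,\alpha_1,\dots,\alpha_n$, where $n\ge1$, be real measurable functions that are linearly independent modulo null functions, and write $\alpha=(\alpha_0,\dots,\alpha_n)$. Complex moment conditions are covered by separating real and imaginary parts. Throughout the paper, the prior satisfies

$$\Psi>0\ \text{ a.e.},\qquad \int\Psi\,dx=1,\qquad \int|\alpha|\Psi\,dx<\infty. \tag{3.1}$$

Up to normalization, this follows from the hypotheses of [4]. We set $\nu(E)=\int_E\Psi\,dx$.

We identify the span $\mathfrak P$ of the $\alpha_k$ with $\mathbb R^{n+1}$ by writing $Q=\sum q_k\alpha_k$, $P=\sum p_k\alpha_k$, and so on. Let $\overline{\mathfrak P}_+$ be the closed cone of those $q$ for which $Q\ge0$ a.e. The cone of *positive sequences* is

$$\mathfrak C_+=\{c\in\mathbb R^{n+1}:\ \langle c,q\rangle>0\ \text{ for all } q\in\overline{\mathfrak P}_+\setminus\{0\}\}.$$

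A *solution* for $c$ is a function $\Phi$, positive a.e., such that $\alpha\Phi$ is integrable and

$$\int\alpha\,\Phi\,dx=c. \tag{3.2}$$

A solution can exist only if $c\in\mathfrak C_+$. In [4, Theorem 3.4] the solution is sought in the form $\Psi/Q$, where $q$ minimizes

$$\mathbb J_\Psi(q)=\langle c,q\rangle-\int\Psi\log Q\,dx. \tag{3.3}$$

This form is too narrow even on an interval.

**Example 3.1.** As in [4, Example 3.6], take $X=\mathbb R$, $n$ even and $\alpha_k(t)=t^k$. For any prior, let $c=\int\alpha\Psi\,dt+(0,\dots,0,1)$. A nonnegative $Q$ has $q_n\ge0$, so $c\in\mathfrak C_+$. If $\Psi/Q$ were a solution, then

$$0\le q_n=\int(Q-1)\Big(\frac\Psi Q-\Psi\Big)dt=-\int\Psi\,\frac{(Q-1)^2}{Q}\,dt .$$

Hence $Q=1$, but $\Psi$ is not a solution. An analogous failure of maximum entropy is well known [12].

We therefore replace the constraint of [4] by

$$\Phi=\frac{\Psi}{\delta+R^2},\qquad \delta>0,\quad R\in\mathfrak P. \tag{3.4}$$

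The essential new freedom is that $R$ may change sign. For $0<\tau<1$, define

$$\mathfrak P_\tau=\{q:\nu(Q<0)\le\tau\},\qquad \mathfrak C_\tau=\{c:\langle c,q\rangle>0\ \text{ for all }q\in\mathfrak P_\tau\setminus\{0\}\}.$$

When $c_0=1$, membership in $\mathfrak C_\tau$ is a depth condition. It says that every open halfspace with $(c_1,\dots,c_n)$ on its boundary has mass greater than $\tau$ under the $\nu$-distribution of $(\alpha_1,\dots,\alpha_n)$. Next, set

$$h(s)=\frac12-\frac1\pi\arctan s,\qquad H(q)=\int\Psi\,h(Q)\,dx,\qquad \mathfrak D_\tau=\{q:H(q)<\tau\}.$$

To each $q\in\mathfrak D_\tau$ we attach the density

$$\Phi_q=\frac{\Psi}{\pi\,(\tau-H(q))\,(1+Q^2)}. \tag{3.5}$$

It has the form (3.4), with $\delta=\pi(\tau-H(q))$ and $R=\sqrt\delta\,Q$.

**Theorem 3.2.** *Assume (3.1). Then $c$ has a solution of the form (3.4) if and only if $c\in\mathfrak C_+$. More precisely, the open convex cones $\mathfrak C_\tau$ increase to $\mathfrak C_+$ as $\tau\downarrow0$, and the functional*

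$$\mathbb J_\tau(c,q)=\langle c,q\rangle-\log(\tau-H(q)),\qquad q\in\mathfrak D_\tau, \tag{3.6}$$

*has the following properties.*

*(i) For every $c\in\mathfrak C_\tau$, the function $\mathbb J_\tau(c,\cdot)$ has compact sublevel sets and attains its minimum. Its critical points are exactly those $q$ for which $\Phi_q$ is a solution.*

*(ii) The minimizer is unique for Lebesgue almost every $c\in\mathfrak C_\tau$.*

*(iii) If also $\int|\alpha|^2\Psi\,dx<\infty$, there is an open set of full measure in $\mathfrak C_\tau$ on which the minimizer is unique and defines a $C^1$ diffeomorphism onto an open subset of $\mathfrak D_\tau$.*

For fixed $\tau$, the family (3.5) has $n+1$ parameters, just as in [4]. Taking for $\tau$ the largest number $2^{-j}$, $j\ge1$, with $c\in\mathfrak C_\tau$ singles out one solution for almost every $c\in\mathfrak C_+$. The theorem is proved in Section 4.

The companion result [4, Theorem 3.5] concerns the Kullback-Leibler distance $\mathbb I_\Psi(\Phi)=\int\Psi\log(\Psi/\Phi)\,dx$. In Section 5 we prove a version of it that is valid under (3.1) alone.

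**Theorem 3.3.** *Assume (3.1) and let $c\in\mathfrak C_+$. Then (3.3) has a unique minimizer $\hat q$ in $\overline{\mathfrak P}_+$. For every $\varepsilon>0$ there is a solution*

$$\Phi_\varepsilon=\frac{\Psi}{\hat Q+\varepsilon}+\frac{\Psi}{\delta+R^2},\qquad\delta>0,\quad R\in\mathfrak P,$$

*such that $\mathbb I_\Psi(\Phi_\varepsilon)\le\mathbb I_\Psi(\Phi)+\varepsilon c_0$ for every solution $\Phi$. If there is a solution $\Psi/Q$ with $Q\in\mathfrak P$, then $Q=\hat Q$ and $\Phi_\varepsilon\to\Psi/Q$ in $L^1$ as $\varepsilon\to0$.*

The denominator in (3.4) is a polynomial in the moment functions. If these are transcendental or rough, one may prefer a polynomial in $x$. Such a denominator is constructed in Section 6.

**Theorem 3.4.** *Let $X\subset\mathbb R^d$ be measurable and carry Lebesgue measure. Assume (3.1) and let $c\in\mathfrak C_+$. Let $m$ be the least positive integer with $\binom{m-1+d}{d}\ge n$, so that $m\le(d!\,n)^{1/d}+1$, and let $r=\lfloor d/2\rfloor+1$. Then there is a solution $\Psi/A$, where $A$ is a polynomial with $\inf_{\mathbb R^d}A>0$ and*

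$$\deg A\le 2rm .$$

*In particular, $\deg A\le2n$ when $d=1$. If $X$ is open and $\alpha$ and $\Psi$ are continuous, there is such an $A$ with $\deg A\le4m$.*

Finally, in Section 7 we show in what sense these results are best possible.

**Theorem 3.5.** *Let $M$ be any positive integer.*

*(a) Let $d,l\ge1$ and $X=\{\theta\in\mathbb T^d:\cos l\theta_i>0\text{ for all }i\}$. Let $\Psi$ be constant, and let $\mathfrak P$ consist of the trigonometric polynomials of degree at most $l$ in each variable. Then some $c\in\mathfrak C_+$ has no solution $B/A$ in which $A$ and $B$ are trigonometric polynomials, nonnegative on $\mathbb T^d$, with $\deg B\le M$ and with $A$ of degree less than $2l$ in each variable.*

*(b) Let $X=(-1,1)$ and let $\Psi$ be constant. For every $n$ there are polynomials $\alpha_1,\dots,\alpha_n$ and a $c\in\mathfrak C_+$ having no solution $B/A$ in which $A$ and $B$ are polynomials, nonnegative on $X$, with $\deg B\le M$ and $\deg A<2n$.*

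*(c) If $X$ is bounded in Theorem 3.4, the densities $\Psi/A$ with $A>0$ on $\overline X$ and $\deg A<m-1$ match only a null set of sequences.*

*(d) Let $X=\mathbb R$ and $\alpha=(1,t)$, and let $\Psi$ be proportional to $e^{-t^2}\sin^2t$. There is no continuous map assigning to each $c\in\mathfrak C_+$ a positive polynomial $A$ of degree at most two such that $\Psi/A$ is a solution.*

## 4 A geometric derivation of the optimization problem

We begin the proof of Theorem 3.2 with the cones.

**Lemma 4.1.** *Each $\mathfrak C_\tau$ is an open convex cone, possibly empty, and these cones increase to $\mathfrak C_+$ as $\tau\downarrow0$.*

*Proof.* By Fatou's lemma, $q\mapsto\nu(Q<0)$ is lower semicontinuous. Hence the cone $\mathfrak P_\tau$ meets the unit sphere in a compact set, and $\mathfrak C_\tau$ is open. Convexity, monotonicity and the inclusion $\mathfrak C_\tau\subset\mathfrak C_+$ follow from the definition.

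If $c$ belongs to no $\mathfrak C_\tau$, the nested compact sets $\{q\in\mathfrak P_\tau:|q|=1,\ \langle c,q\rangle\le0\}$ are all nonempty. They have a common point, which lies in $\overline{\mathfrak P}_+$. Thus $c\notin\mathfrak C_+$. ∎

Following the method of [4], we obtain the functional by integrating a one-form. Since $h'$ is bounded and continuous, (3.1) and dominated convergence show that $H$ is $C^1$, with

$$\nabla H(q)=-\frac1\pi\int\frac{\alpha\,\Psi}{1+Q^2}\,dx .$$

The set $\mathfrak D_\tau$ is therefore open, and it contains all large positive constants. On this set consider the moment map $F(q)=\int\alpha\Phi_q\,dx$. By (3.5),

$$\langle c-F(q),dq\rangle=\langle c,dq\rangle+\frac{dH}{\tau-H}=d\,\mathbb J_\tau(c,\cdot). \tag{4.7}$$

Thus the critical points of (3.6) are precisely the solutions of $F(q)=c$. The next lemma takes the place of the divergence condition of the earlier theory.

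**Lemma 4.2.** *For every compact $C\subset\mathfrak C_\tau$ and every real $a$, the set $\{(c,q)\in C\times\mathfrak D_\tau:\mathbb J_\tau(c,q)\le a\}$ is compact.*

*Proof.* Let $(c^j,q^j)$ be a sequence in this set. We may assume that $c^j\to c\in C$. Since $0<\tau-H(q^j)<1$, we have $\langle c^j,q^j\rangle\le a$.

Suppose that, along a subsequence, $|q^j|\to\infty$ and $q^j/|q^j|\to p$. Then $p\ne0$ and $\langle c,p\rangle\le0$. As $c\in\mathfrak C_\tau$, this implies $\nu(P<0)>\tau$. Wherever $P<0$, we have $Q^j\to-\infty$ and hence $h(Q^j)\to1$. Since $h>0$, Fatou's lemma gives

$$\liminf_j H(q^j)\ge\nu(P<0)>\tau,$$

contradicting $q^j\in\mathfrak D_\tau$.

Therefore a subsequence of $(q^j)$ converges to some $q$. The inequality $\tau-H(q^j)\ge\exp(\langle c^j,q^j\rangle-a)$ passes to the limit. It shows that $q\in\mathfrak D_\tau$ and $\mathbb J_\tau(c,q)\le a$. ∎

For $c\in\mathfrak C_\tau$ the minimum is thus attained in the open set $\mathfrak D_\tau$, necessarily at a critical point. Together with (4.7), this proves (i). By Lemma 4.1, it also gives a solution (3.4) for every $c\in\mathfrak C_+$.

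To prove (ii), let $V(c)=\min_q\mathbb J_\tau(c,q)$. This is a finite-valued infimum of affine functions of $c$, so it is concave on $\mathfrak C_\tau$. It is therefore continuous, and differentiable almost everywhere. If $q$ is a minimizer for $c$, then

$$V(c')\le V(c)+\langle c'-c,q\rangle\quad\text{for all }c'\in\mathfrak C_\tau .$$

Hence $q=\nabla V(c)$ whenever the gradient exists, which proves (ii).

Under the hypothesis of (iii), $H$ is $C^2$ because $h''$ is bounded and continuous. So $F$ is a $C^1$ map between spaces of equal dimension, and by Sard's theorem its critical values form a null set. Almost every $c\in\mathfrak C_\tau$ is thus a regular value with a unique minimizer $q$. Fix such a $c$, and choose an open neighborhood $O$ of $q$ on which $F$ is a diffeomorphism.

If $c^j\to c$ and $q^j$ is a minimizer for $c^j$, then $q^j\to q$, by Lemma 4.2, the continuity of $V$ and the uniqueness of $q$. Consequently, for all $c'$ in an open neighborhood of $c$, every minimizer lies in $O$ and must equal $(F|_O)^{-1}(c')$. The union of these neighborhoods is open and has full measure in $\mathfrak C_\tau$. On it the minimizer is a local $C^1$ diffeomorphism with left inverse $F$. This proves (iii) and completes the proof of Theorem 3.2.

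## 5 Duality theory

We turn to Theorem 3.3. The analysis of $\hat q$ is standard (compare [2, 13]). The new step is to match the residual moments by Theorem 3.2 instead of by a singular measure.

On $\overline{\mathfrak P}_+$, the functional $\mathbb J_\Psi$ differs by a linear function from $\int\Psi(Q-\log Q)\,dx$. It is thus lower semicontinuous by Fatou's lemma, with values in $(-\infty,\infty]$, and it is finite at $Q=1$. Since $c\in\mathfrak C_+$, we have $\langle c,q\rangle\ge\kappa|q|$ on this cone for some $\kappa>0$. Jensen's inequality gives $\int\Psi\log Q\,dx\le\log(K|q|)$ for a constant $K$. Hence a minimizer $\hat q$ exists, and it is unique by strict convexity. Moreover, $\hat Q>0$ a.e. and $\Psi\log\hat Q$ is integrable.

Differentiating along the ray through $\hat q$ gives $\langle c,\hat q\rangle=1$. For $p\in\overline{\mathfrak P}_+$ and $t>0$, comparison with $\hat q+tp$ gives $\langle c,p\rangle\ge t^{-1}\int\Psi\log(1+tP/\hat Q)\,dx$. Letting $t\downarrow0$, we obtain by monotone convergence

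$$\langle c,p\rangle\ge\int\frac{\Psi P}{\hat Q}\,dx\quad\text{for all }p\in\overline{\mathfrak P}_+. \tag{5.8}$$

For $p\ne0$ the right side is strictly larger than $\int\Psi P/(\hat Q+\varepsilon)\,dx$. Therefore

$$c-\int\frac{\alpha\Psi}{\hat Q+\varepsilon}\,dx\in\mathfrak C_+ ,$$

and Theorem 3.2, applied to this sequence, provides the second term of $\Phi_\varepsilon$.

Since $\Phi_\varepsilon\ge\Psi/(\hat Q+\varepsilon)$, inequality (5.8) with $P=1$ yields

$$\mathbb I_\Psi(\Phi_\varepsilon)\le\int\Psi\log(\hat Q+\varepsilon)\,dx\le\int\Psi\log\hat Q\,dx+\varepsilon c_0 .$$

On the other hand, every solution $\Phi$ satisfies $\Psi\log(\Psi/\Phi)\ge\Psi\log\hat Q+\Psi-\hat Q\Phi$ pointwise. Integrating and using $\langle c,\hat q\rangle=1$, we get $\mathbb I_\Psi(\Phi)\ge\int\Psi\log\hat Q\,dx$. This proves the asserted inequality.

Finally, if $\Psi/Q$ is a solution, then for all $p\in\overline{\mathfrak P}_+$,

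$$\mathbb J_\Psi(p)-\mathbb J_\Psi(q)=\int\Psi\Big(\frac PQ-1-\log\frac PQ\Big)dx\ge0,$$

so $q=\hat q$. As $\varepsilon\downarrow0$, the first term of $\Phi_\varepsilon$ increases to $\Psi/Q$, which has mass $c_0$. The mass of the second term therefore tends to zero. This proves Theorem 3.3.

## 6 Algebraic denominators

To prove Theorem 3.4, note that $c_0>0$, and define $g\in L^1(\mathbb R^d;\mathbb R^n)$ by

$$g_k=(\alpha_k-c_k/c_0)\Psi\ \text{ on }X,\qquad g_k=0\ \text{ elsewhere},\qquad k=1,\dots,n.$$

It suffices to find $A$ with $\int g/A\,dx=0$, since a constant factor then adjusts the mass.

For a unit vector $u\in\mathbb R^n$, the function $Q=-\sum u_k(\alpha_k-c_k/c_0)$ is a nonzero element of $\mathfrak P$ with $\langle c,q\rangle=0$. It does not belong to $\overline{\mathfrak P}_+$, so $\langle u,g\rangle>0$ on a set of positive measure.

**Lemma 6.1.** *There are $\eta>0$, Lebesgue points $x_1,\dots,x_N\in X$ of $g$, and a continuous partition of unity $w=(w_1,\dots,w_N)$ on the unit sphere of $\mathbb R^n$ such that:*

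*(1) for each $u$, at most $n$ of the $w_i(u)$ are nonzero;*

*(2) $\langle u,g(x_i)\rangle\ge\eta$ whenever $w_i(u)>0$;*

*(3) for each index set $S$ with $1\le|S|\le n$, there are polynomials $\ell_i$, $i\in S$, of degree at most $m-1$ with $\sum_{i\in S}\ell_i=1$ and $\ell_i(x_j)=\delta_{ij}$ for $i,j\in S$.*

*Proof.* By the preceding observation, the sets $\{u:\langle u,v\rangle>0\}$, with $v$ in the essential range of $g$, form an open cover of the sphere. Triangulate the sphere so finely that the closed star of the $i$th vertex lies in one of these sets, say that of $v_i$. Let the $w_i$ be the barycentric coordinates. Then (1) holds. By compactness, there is an $\eta>0$ such that $\langle u,v_i\rangle\ge2\eta$ on the $i$th closed star for every $i$.

The set $E_i$ of Lebesgue points with $|g(x)-v_i|<\eta$ has positive measure. Every $x_i\in E_i$ satisfies (2), and it lies in $X$ because $g(x_i)\ne0$.

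There are at least $n$ monomials of degree at most $m-1$. For each $S$, the determinant obtained by evaluating $|S|$ of them at the points $(x_i)_{i\in S}$ is a nonzero polynomial in these points. Choose $(x_1,\dots,x_N)\in\prod E_i$ outside the null set where one of these determinants vanishes. Lagrange polynomials $\ell_i$ then exist. Adding $1-\sum_{i\in S}\ell_i$ to one of them gives (3). ∎

Let $\beta(x)$ be the column of monomials of degree at most $m$, and let $\|f\|$ denote the Euclidean norm of the coefficients of a polynomial $f$. For $s\in[0,\infty)^N$ we use the reciprocal of a Christoffel function,

$$T_s(x)=\beta(x)^{\mathsf T}\Big(I+\sum_is_i\beta(x_i)\beta(x_i)^{\mathsf T}\Big)^{-1}\beta(x)=\max_{f\ne0,\ \deg f\le m}\frac{f(x)^2}{\|f\|^2+\sum_is_if(x_i)^2}. \tag{6.9}$$

The second equality follows from the Cauchy-Schwarz inequality. The polynomial $T_s$ has degree $2m$ and depends continuously on $s$. Taking $f=1$ shows that $T_s\ge(1+\sum s_i)^{-1}$.

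**Lemma 6.2.** *Suppose that $S=\{i:s_i>0\}$ has between $1$ and $n$ elements. Put $Z=\{x_i:i\in S\}$, choose $j$ with $s_j=\max_is_i$, and let $\varepsilon=(1+s_j)^{-1/2}$. Then, with a constant $K$ independent of $s$,*

$$T_s(x)\ge K^{-1}\big(\varepsilon+\operatorname{dist}(x,Z)\big)^2\quad\text{for all }x, \tag{6.10}$$

$$T_s(x)\le K\varepsilon^2\quad\text{for }|x-x_j|\le\varepsilon. \tag{6.11}$$

*Proof.* Given $x$, choose $i\in S$ with $|\ell_i(x)|\ge1/n$ and a unit vector $e$ with $\langle e,x-x_i\rangle=|x-x_i|$. In (6.9) take

$$f(y)=\ell_i(y)\big(\varepsilon+\langle e,y-x_i\rangle\big).$$

Its norm is uniformly bounded, because $\varepsilon\le1$ and only finitely many polynomials $\ell_i$ occur. Moreover, $\sum_ks_kf(x_k)^2=s_i\varepsilon^2\le1$ and $|f(x)|\ge(\varepsilon+|x-x_i|)/n$. This gives (6.10).

For (6.11), normalize the denominator in (6.9) to be one. Then $(1+s_j)f(x_j)^2$ is uniformly bounded, and so is $\nabla f$ on the unit ball about $x_j$. Hence $|f(x)|=O(\varepsilon)$ for $|x-x_j|\le\varepsilon$. ∎

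Now take $s=Lw(u)$, where $|u|=1$ and $L>0$. Lemma 6.2 applies, and

$$(1+L)^{-1/2}\le\varepsilon\le(1+L/n)^{-1/2}.$$

Since $2r>d$, the function $T_s^{-r}$ is integrable over $\mathbb R^d$ by (6.10). By (6.11), its integral is at least $\kappa\varepsilon^{d-2r}$ for a constant $\kappa>0$. Partition $\mathbb R^d$ according to the nearest point $x_i$ of $Z$, and compare $g$ with $g(x_i)$ on each part. Property (2) and (6.10) give

$$\Big\langle u,\int\frac{g}{T_s^{r}}\,dx\Big\rangle\ge\varepsilon^{d-2r}\Big(\eta\kappa-K^r\sum_{i=1}^N\int|g(x)-g(x_i)|\,\varphi_\varepsilon(x-x_i)\,dx\Big), \tag{6.12}$$

where $\varphi(x)=(1+|x|)^{-2r}$ and $\varphi_\varepsilon(x)=\varepsilon^{-d}\varphi(x/\varepsilon)$.

For an integrable, radially decreasing $\varphi\ge0$ and $f\in L^1$, one has $f*\varphi_\varepsilon\to f\int\varphi$ at every Lebesgue point of $f$ [18, Chapter I, Theorem 1.25]. Apply this at $x_i$ to the integrable function $f=|g-g(x_i)|-|g(x_i)|$. It follows that the sum in (6.12) tends to zero with $\varepsilon$. We may therefore fix $L$ so large that the left side of (6.12) is positive for every $u$.

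For $v\in\mathbb R^n$ with $|v|\le L$, put $s(v)=|v|\,w(v/|v|)$ and $s(0)=0$. The map

$$G(v)=\int g\,T_{s(v)}^{-r}\,dx$$

is continuous by dominated convergence, and $\langle v,G(v)\rangle>0$ for $|v|=L$. By Brouwer's theorem, $G$ has a zero $v$. A positive multiple of $T_{s(v)}^r$ is the required denominator of degree at most $2rm$.

Suppose now that $X$ is open and that $\alpha$ and $\Psi$ are continuous. Choose $\rho>0$ such that $|g(x)-g(x_i)|\le\eta/2$ whenever $|x-x_i|\le\rho$. Put $b=\rho^2/(2K)$, and fix $L$ with $K/(1+L/n)<b$. For $s=Lw(u)$, inequality (6.10) shows that the set $\{T_s<2b\}$ lies within distance $\rho$ of $Z$. On this set $\langle u,g\rangle\ge\eta/2$, and $|\nabla T_s|$ is bounded independently of $u$.

Consider the lines parallel to the first axis that meet the ball in (6.11). Along each of them $T_s$ passes from a value below $b$ to values above $2b$. By the gradient bound and Fubini's theorem, the set $\{|T_s-b|\le\sqrt\delta\}$ has measure at least $\kappa'\sqrt\delta$ for $0<\delta<b^2$, with $\kappa'>0$ independent of $u$ and $\delta$. Therefore

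$$\Big\langle u,\int\frac{g\,dx}{\delta+(T_s-b)^2}\Big\rangle\ge\frac{\eta\kappa'}{4\sqrt\delta}-\frac{\|g\|_1}{b^2},$$

which is positive for all $u$ when $\delta$ is small. The same application of Brouwer's theorem yields a denominator proportional to $\delta+(T_{s(v)}-b)^2$, of degree at most $4m$. This proves Theorem 3.4.

## 7 Limits on the degree and on continuity

Parts (a) and (b) of Theorem 3.5 rest on the following lemma.

**Lemma 7.1.** *Let $X$ be open with compact closure in $\mathbb R$ or $\mathbb T^d$, and let $\alpha$ be continuous on $\overline X$. Suppose that $W\in\mathfrak P$ is nonnegative on $\overline X$ with finite zero set $Z$ there, and that $\mathfrak P$ interpolates arbitrary values on $Z$. Then*

$$c^j=\sum_{z\in Z}\alpha(z)+\frac1j\int_X\alpha\,dx\in\mathfrak C_+,\qquad j=1,2,\dots$$

*Suppose that, along a subsequence, $c^j$ has a solution $\gamma_jB_j/A_j$, where $\gamma_j>0$ and the continuous functions $A_j,B_j\ge0$ converge uniformly on $\overline X$ to $A$ and to $B\not\equiv0$. Then $A$ vanishes on $Z$.*

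*Proof.* The first assertion follows from continuity. The measures $d\mu_j=\gamma_j(B_j/A_j)\,dx$ on $X$ have bounded mass. Any weak limit on $\overline X$ has moments $\sum_{z\in Z}\alpha(z)$. It therefore annihilates $W$ and is carried by $Z$. By interpolation, it is the counting measure of $Z$.

Since $\int W\,d\mu_j\to0$ while $\liminf\int_XWB_j/A_j\,dx>0$, we have $\gamma_j\to0$. If $A(z)>0$ for some $z\in Z$, the densities tend to zero uniformly near $z$. This contradicts the atom at $z$. ∎

Suppose that (a) fails. Take $W=\sum_i\cos l\theta_i$. Its zero set in $\overline X$ is $Z_1^d$, where $Z_1$ consists of the $2l$ zeros of $\cos l\theta$. Trigonometric polynomials of degree $l$ interpolate on $Z_1$, and their tensor products interpolate on $Z_1^d$. Normalize the numerators and denominators of the solutions for $c^j$ to have maximum one on $\mathbb T^d$, and pass to a convergent subsequence. Lemma 7.1 gives a nonzero $A\ge0$ on $\mathbb T^d$, of degree less than $2l$ in each variable, that vanishes on $Z_1^d$.

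However, a nonnegative trigonometric polynomial in one variable with degree less than $2l$ and with $2l$ distinct zeros vanishes identically, since all its zeros are multiple. Applying this in one variable after another gives $A\equiv0$, a contradiction.

For (b), choose distinct $t_1,\dots,t_n\in(-1,1)$. Take $\alpha_k=t^k$ for $k<n$ and $\alpha_n=W=\prod_i(t-t_i)^2$. If the assertion failed, the same normalization would give a nonzero polynomial of degree less than $2n$ that is nonnegative on $[-1,1]$ and has $n$ interior zeros. This is impossible.

In (c), the admissible $A$ form an open subset of a vector space of dimension less than $n$, by the minimality of $m$. The map $A\mapsto\int\alpha\Psi/A\,dx$ is smooth, so its image in $\mathbb R^{n+1}$ is a null set.

It remains to prove (d). Here $(1,c_1)\in\mathfrak C_+$ for all real $c_1$. Suppose that a continuous choice of $A$ exists. Since $\Psi$ is even, $A$ is nonconstant for $c_1>0$. It is then a positive multiple of $|t-z|^2$, where $\operatorname{Im}z>0$ and $z$ depends continuously on $c_1$. With $f_z(t)=(1+|z|^2)/|t-z|^2$, we have

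$$c_1=\frac{\int t\,\Psi f_z\,dt}{\int\Psi f_z\,dt},\qquad \frac1{1+t^2}\le f_z(t)\le2(1+t^2)\Big(1+\frac1{|t-z|^2}\Big).$$

Define

$$K=4\int|t|(1+t^2)e^{-t^2}dt\Big/\int\frac{e^{-t^2}\sin^2t}{1+t^2}\,dt .$$

If $\operatorname{Re}z\in\pi\mathbb Z$, then $\sin^2t\le\min(1,|t-z|^2)$. Hence $f_z(t)\sin^2t\le4(1+t^2)$ and $c_1\le K$. As $c_1$ runs through $(K,\infty)$, the continuous function $\operatorname{Re}z$ therefore avoids $\pi\mathbb Z$, and so it remains bounded.

On the other hand, for every $z$ we have $f_z(t)\le4(1+t^2)$ when $|t-\operatorname{Re}z|\ge1$. This gives $c_1\le|\operatorname{Re}z|+1+K$, which is a contradiction for large $c_1$. Theorem 3.5 is proved.

## 8 Conclusions

A denominator that is linear in the moment functions solves the generalized moment problem only under restrictions on the domain, the basis and the prior. We have shown that a constant plus one square solves it for every positive sequence, assuming only that the basis contains the constant and that (3.1) holds. For almost all data our functional singles out one such solution. We do not claim that it is the only solution of the form (3.4).

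The lower bound $2l$ of Theorem 3.5(a) uses a prior supported on part of the torus. For the constant prior on all of $\mathbb T^d$, with $d\ge3$, Section 2 shows that the least degree in each variable for which densities $1/A$ match all positive data of order $l$ lies between $l+1$ and $2l$. This determines it for $l=1$. We leave its exact value for $l\ge2$ open.
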